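# First Order Variance Reduction and the Efficiency Bound for Expected Shortfall under Analytic Tails

Claude

*Autonomous unpublished manuscript*

ABSTRACT. At a fixed tail probability $p$, kernel smoothing leaves the leading variance of the sample expected shortfall unchanged. We show that smoothing can lower the leading variance when $p=n^{-a+o(1)}$ with $0<a<1$. The main assumption is that the local tail index, as a function of $\log(1/p)$, is bounded and analytic in a known sector. On the real axis it must be positive, change slowly and stay below a constant less than $1/2$. This covers the normal, lognormal, gamma, Weibull and finite variance Student laws. For geometrically mixing losses with summable maximal correlations and convergent tail copulas, we construct a smoothed estimator with no asymptotic bias and a strictly smaller asymptotic variance than the sample expected shortfall. At independent losses, and at a class of Markov chains whose extremes may cluster, this variance is the exact local asymptotic minimax risk. The estimator uses no information on the dependence. If analyticity is assumed only in a strip, or in another region of zero opening angle, the sample expected shortfall is locally asymptotically minimax at these same processes.

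Key Words: Analytic tail; Expected shortfall; Local asymptotic minimax; Smoothing; Value at risk; Weak dependence.

## 1. INTRODUCTION

The value at risk (VaR) and the expected shortfall (ES) summarize the upper tail of a loss distribution. Let $\{Y_t\}_{t=1}^n$ be a stationary series of losses with a continuous distribution function $F$. At tail probability $p$ the two measures are
$$\nu_p=\inf\{u:F(u)\ge 1-p\},\qquad \mu_p=E(Y_t\mid Y_t>\nu_p)=p^{-1}\int_0^p\nu_u\,du. \tag{1}$$
Their sample versions are determined by the largest $np$ or so observations. It is natural to ask whether smoothing can extract useful information from the others.

The answers for fixed $p$ have been modest. Smoothing improves quantile estimators in a second order term (Falk, 1984; Chen and Tang, 2005), and Kozek and Jersky (2013) treat more general functionals. The gain is of second order even for analytic distribution functions (Golubev and Levit, 1996). Scaillet (2004) introduced a kernel estimator of the ES. Chen (2004) found that it brings no variance reduction of the kind seen for the VaR, and proposed a version with two bandwidths in order to recover one. The journal version, Chen (2008), concluded in favor of the plain sample ES. Bartl and Eckstein (2024) give finite sample optimality results.

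The motive for smoothing, however, is that $p$ is small in relation to $n$. For $n=500$ and $p=0.01$, the ratio $\log(1/p)/\log n$ is $0.74$. We therefore let this ratio tend to a number $a<1$. The level then lies well inside the data, and the sample ES is asymptotically normal. We ask whether its variance can be reduced at first order without a parametric model, and by how much.

The answer depends on the opening angle of the region in which the local tail index is analytic. Under the regularity and mixing conditions of Section 3, we prove the following.

* If the region is a sector of known angle, a smoothed estimator has a strictly smaller asymptotic variance than the sample ES for every $0<a<1$.
* For independent losses and a class of Markov chains, no estimator does better in the local asymptotic minimax sense. One estimator attains the bound for all these dependence structures.
* For the same processes, the sample ES is efficient if the opening angle is zero, or if $p\to0$ with $a=0$.

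When the region is a half plane, the losses are independent and the tail index tends to zero, the efficiencies of the sample VaR and the sample ES are respectively
$$\frac2\pi\arccos x\qquad\text{and}\qquad \frac2\pi\Big(\arccos x+x\sqrt{1-x^2}\Big),\qquad x=\min(\pi a/2,\,1). \tag{2}$$
For small $a$ the fraction of variance that can be removed is about $a$ for the VaR and about $\pi^2a^3/6$ for the ES. This is a first order form of the contrast that Chen observed. At $a=1/2$ the two fractions are $58\%$ and $27\%$.

Extreme value methods also borrow from less extreme observations (Weissman, 1978; Drees, 2003; de Haan and Ferreira, 2006). They can improve on a sample quantile when the error of the generalized Pareto approximation is smaller than the sampling error. For the normal and lognormal laws the approximation error decays only logarithmically, so this fails at every level considered here. Another approximation, aimed at levels beyond the data, is developed by de Valk (2016). We are not aware of an earlier exact efficiency bound for analytic tails at levels inside the data.

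Several of our tools have precedents. Weighted sums of log spacings go back to Csörgő, Deheuvels and Mason (1985). That an analytic function observed in small noise behaves like a band limited one is familiar from Golubev and Levit (1996). Batenkov, Demanet and Mhaskar (2019) study deterministic recovery of entire functions when the noise grows along the axis. The least favorable directions for Markov chains are those of Penev (1991) and Greenwood and Wefelmeyer (1995).

Section 2 defines the estimators and Section 3 states the results. Section 4 discusses the smoothing parameters and standard errors. The proofs are in the appendix.

## 2. NONPARAMETRIC ESTIMATORS

Let $Y_{[1]}\ge\dots\ge Y_{[n]}$ be the ordered losses. The sample estimators are
$$\hat\nu_p=Y_{[\lceil np\rceil]},\qquad \hat\mu_p=\lceil np\rceil^{-1}\sum_{i=1}^{\lceil np\rceil}Y_{[i]}. \tag{3}$$

We smooth on the logarithmic scale of tail probabilities. Fix a base level $p_0<1/e$ and put
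$$\ell(x)=\log\nu_{p_0e^{-x}},\qquad k(x)=\ell'(x),\qquad T=\log(p_0/p). \tag{4}$$
We call $k$ the local tail index. It is constant for a Pareto law. The smoother is designed for functions $k$ that are analytic in the sector $\Sigma_\theta=\{z:|\arg(z+1)|<\theta\}$, where $0<\theta\le\pi/2$.

Let $\beta=2\theta/\pi$ and define
$$a_*=2\int_0^{1/2}(\cos\pi v)^\beta dv,\qquad \Lambda(w)=a_*^{-1}\int_0^w(\cos\pi v)^\beta dv,\quad |\mathrm{Re}\,w|<\tfrac12. \tag{5}$$
The map $\Lambda$ is one to one and takes the imaginary axis onto itself. Denote its inverse by $w(s)$. For $\theta=\pi/2$ we have $a_*=2/\pi$ and $w(s)=\pi^{-1}\arcsin 2s$.

Write $\mathcal L\phi(s)=\int e^{-sx}\phi(x)dx$. For $N>0$, let $\mathcal B$ be the unitary operator on $L^2(\mathbb R)$ that multiplies $\mathcal L\phi(i\omega)$ by $e^{-Nw(i\omega)}$. It maps real functions to real functions. Let $K$ be an infinitely differentiable density supported on $[0,1]$, and let $G(x)=\int_x^\infty K(u)du$. The smoother is
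$$\mathcal K=\mathcal B\,\zeta\,\mathcal B^{-1},\qquad \zeta(x)=G(x/b-1),\qquad b=\sqrt{\log n},\qquad N=\log n+b, \tag{6}$$
where $\zeta$ acts by multiplication.

The idea behind (6) is as follows. After multiplication by $e^{-x/2}$, the sampling noise has the same strength at all levels. The operator $\mathcal B^{-1}$ moves an analytic signal to the left, to where $\zeta=1$, apart from an error of smaller order than $n^{-1/2}$. What remains on the right is noise, and $\zeta$ removes it.

Let $I(\cdot)$ be the indicator function and $\chi_\tau(x)=e^{x/2}I(x\le\tau)$. A smoothed version of $I(x\le\tau)$ is
$$J_\tau(x)=G(x)+\{1-G(x)\}e^{-x/2}(\mathcal K\chi_\tau)(x). \tag{7}$$
With $n_0=\lceil np_0\rceil$ and $\tau=\log(p_0/u)$, the smoothed estimators are defined by
$$\log\tilde\nu_u=\log Y_{[n_0]}+\sum_{i=1}^{n_0-1}J_\tau\Big(\log\frac{np_0}{i}\Big)\log\frac{Y_{[i]}}{Y_{[i+1]}}, \tag{8}$$
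$$\tilde\mu_p=p^{-1}\int_{e^b/n}^p\tilde\nu_u\,du. \tag{9}$$
We set both equal to one if $Y_{[n_0]}\le0$, an event whose probability will tend to zero.

## 3. MAIN RESULTS

Let $\mathcal D$ be an open connected subset of the complex plane that contains $(-1,\infty)$. Fix $M\ge1$ and $\bar\gamma<1/2$. The class $\mathcal F(\mathcal D)$ consists of the continuous $F$ with $\nu_{ep_0}>0$ for which $k$ exists on $(-1,\infty)$, extends analytically to $\mathcal D$ with $|k|\le M$, and satisfies
$$0<k(x)\le\bar\gamma\quad\text{and}\quad |k'(x)|\le \frac{Mk(x)}{2+x}\quad (x>-1),\qquad k(0)\ge 1/M. \tag{10}$$
We call $F$ an *interior point* if, for some $\epsilon>0$, these requirements hold with smaller values of $M$ and $\bar\gamma$, on the $\epsilon$-neighborhood of $\mathcal D$ and for $x>-1-\epsilon$.

Put $U_t=1-F(Y_t)$ and let $\alpha(j)$ be the strong mixing coefficients. The law of the series may depend on $n$, provided that the constants and limits in the following conditions do not.

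(i) The series is strictly stationary and $\alpha(j)\le C\rho^j$ for some $\rho<1$. The maximal correlation of $Y_0$ and $Y_j$ is at most $\rho_j$, where $\sum_j\rho_j<\infty$.

(ii) $F\in\mathcal F(\mathcal D)$.

(iii) For $j\ge1$ and $x,y>0$, $p^{-1}P(U_0\le px,\,U_j\le py)\to R_j(x,y)$, where $R_j$ is a tail copula.

(iv) $p\to0$, $\log(1/p)/\log n\to a\in[0,1)$ and $k(T)\to\gamma$.

A tail copula is a limit of $u^{-1}C_0(ux,uy)$ as $u\to0$, for some copula $C_0$. It is concave, homogeneous of degree one and at most $\min(x,y)$; see de Haan and Ferreira (2006, Section 6.1.5). Condition (iii) permits clusters of large losses. The bound $\bar\gamma<1/2$ gives the upper tail a finite moment of order greater than two.

The class in (ii) is infinite dimensional. By Lemma 6, with $\mathcal D=\Sigma_{\pi/2}$ and suitable constants, it has as interior points the normal, lognormal, gamma and Weibull laws. The same holds for the Student, Burr and heavy tailed generalized Pareto laws of finite variance.

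The dependence enters through the function
$$\lambda(\omega)=1+2\sum_{j\ge1}\lambda_j(\omega),\qquad \lambda_j(\omega)=(\tfrac14+\omega^2)\int\cos(\omega z)R_j(e^{z/2},e^{-z/2})dz. \tag{11}$$
Lemma 4 shows that $\lambda$ is continuous, bounded and nonnegative. It equals one if all $R_j$ vanish. For $0\le\Omega\le\infty$ define
$$\sigma_\nu^2(\Omega)=\frac1{2\pi}\int_{-\Omega}^{\Omega}\frac{\lambda(\omega)\,d\omega}{\frac14+\omega^2},\qquad
\sigma_\mu^2(\Omega)=\frac1{2\pi}\int_{-\Omega}^{\Omega}\frac{(1-\gamma)^2\lambda(\omega)\,d\omega}{(\frac14+\omega^2)\{(\frac12-\gamma)^2+\omega^2\}}. \tag{12}$$
Let $r_n=\sqrt{np}/k(T)$.

The first theorem is the benchmark. Limit theorems of this type are known; see Drees (2003), El Methni, Gardes and Girard (2014), and Davison, Padoan and Stupfler (2023). We need the variances in spectral form.

**Theorem 1.** Under conditions (i)–(iv),
$$r_n(\hat\nu_p/\nu_p-1)\xrightarrow{d}N\{0,\sigma_\nu^2(\infty)\},\qquad r_n(\hat\mu_p/\mu_p-1)\xrightarrow{d}N\{0,\sigma_\mu^2(\infty)\}.$$

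Smoothing removes the frequencies above a cutoff. For $0<a<a_*$ let
$$\Omega=a_*^{-1}\int_0^{y_a}(\cosh\pi v)^\beta dv,\qquad\text{where } y_a>0\text{ solves }(\cosh\pi y_a)^\beta=a_*/a. \tag{13}$$
Set $\Omega=\infty$ if $a=0$, and $\Omega=0$ if $a\ge a_*$.

**Theorem 2.** Under conditions (i)–(iv) with $\mathcal D=\Sigma_\theta$ and $a>0$,
$$r_n(\tilde\nu_p/\nu_p-1)\xrightarrow{d}N\{0,\sigma_\nu^2(\Omega)\},\qquad r_n(\tilde\mu_p/\mu_p-1)\xrightarrow{d}N\{0,\sigma_\mu^2(\Omega)\}.$$
Moreover, $\sigma_\nu^2(\Omega)<\sigma_\nu^2(\infty)$ and $\sigma_\mu^2(\Omega)<\sigma_\mu^2(\infty)$. The two limits are degenerate at zero if and only if $a\ge a_*$.

**Corollary 1.** If in addition all $R_j$ vanish, then
$$\frac{\sigma_\nu^2(\Omega)}{\sigma_\nu^2(\infty)}=\frac2\pi\arctan2\Omega,\qquad
\frac{\sigma_\mu^2(\Omega)}{\sigma_\mu^2(\infty)}=\frac1{\pi\gamma}\Big\{\arctan\frac{2\Omega}{1-2\gamma}-(1-2\gamma)\arctan2\Omega\Big\},$$
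where the second ratio is defined by continuity at $\gamma=0$. For $\theta=\pi/2$ and $\gamma=0$ these are the ratios in (2).

The corollary follows by integrating (12). For $\theta=\pi/2$ and $a\le2/\pi$, (13) gives $\arctan2\Omega=\arccos(\pi a/2)$. Table 1 lists some values.

We next show that the reduction cannot be enlarged. The lower bound is proved around any process that satisfies the following condition.

(v) The series is a stationary Markov chain whose law does not depend on $n$, and the maximal correlation of $Y_0$ and $Y_1$ is $\rho<1$. The pair $(U_0,U_1)$ has a density $c$ such that $\max(u,v)c(u,v)$ is bounded for small $\min(u,v)$, and $u\,c(ux,uy)$ converges as $u\to0$ for all $x,y>0$.

Condition (v) implies (i) and (iii). It holds for independent losses and for Gaussian copulas with correlation in $[0,1)$, and hence for the AR(1) model simulated by Chen (2004). It also holds when the law of $(U_0,U_1)$ is a proper mixture of a Clayton copula and the independence copula. In that case large losses cluster.

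Fix such a chain and a number $\bar\rho\in(\rho,1)$. Let $\mathcal P_n(\delta)$ be the set of stationary laws such that

* the marginal law belongs to $\mathcal F(\mathcal D)$, and $|k(T)-\gamma|\le\delta$;
* the mixing coefficient and the maximal correlation at each lag $j$ are at most $\bar\rho^{\,j}$;
* $|p^{-1}P(U_0\le px,U_j\le py)-R_j(x,y)|\le\delta$ for all $j,x,y\le1/\delta$.

Here $\gamma$ and $R_j$ belong to the fixed chain. The local maximal risk of a sequence of estimators $\check\mu_p$ is
$$\mathcal R(\check\mu_p)=\lim_{A\to\infty}\lim_{\delta\to0}\liminf_{n\to\infty}\sup_{P\in\mathcal P_n(\delta)}E_P\min\{A,\ r_n^2(\check\mu_p/\mu_p-1)^2\}, \tag{14}$$
where $r_n$ and $\mu_p$ are evaluated at $P$.

**Theorem 3.** Assume (iv) and (v). Let $F$ be an interior point of $\mathcal F(\mathcal D)$, where $\mathcal D$ is contained in a real translate of $\Sigma_\theta$. Then every sequence of estimators satisfies
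$$\mathcal R(\check\mu_p)\ge\sigma_\mu^2(\Omega).$$
The sample ES has $\mathcal R(\hat\mu_p)=\sigma_\mu^2(\infty)$. If $\mathcal D=\Sigma_\theta$ and $a>0$, then $\mathcal R(\tilde\mu_p)=\sigma_\mu^2(\Omega)$. Both equalities also hold with $\limsup$ in (14). The same statements hold for the VaR, with $\sigma_\nu^2$ in place of $\sigma_\mu^2$.

The cutoff $\Omega$ does not involve $\lambda$. This is why the efficient estimator does not have to estimate the dependence. The theorem also identifies cases in which smoothing cannot help at first order.

**Corollary 2.** Assume (iv) and (v), and let $F$ be an interior point of $\mathcal F(\mathcal D)$. The sample ES and the sample VaR minimize the local maximal risk in each of the following cases:

(a) $a=0$ and $\mathcal D$ lies in a real translate of $\Sigma_{\pi/2}$;

(b) for every $\theta>0$, $\mathcal D$ lies in some real translate of $\Sigma_\theta$.

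Case (b) includes a horizontal half strip of any width and the inside of a parabola around the positive axis.

## 4. BANDWIDTH SELECTION AND STANDARD ERRORS

The smoothing parameters $N$ and $b$ depend only on $n$, so no pilot estimates are needed. The user supplies $p_0$ and $\theta$. Choosing $\theta$ too small is safe, since $\mathcal F(\Sigma_\theta)$ grows as $\theta$ decreases, but it gives a smaller reduction. We do not treat a data driven choice of $\theta$.

Standard errors can be obtained without estimating $\lambda$ or $k$, by the grouping method of Ibragimov and Müller (2010). Fix $m\ge2$. Cut the series into $m$ stretches of length $\lfloor n/m\rfloor-\lceil\log^2n\rceil$, separated by gaps of length $\lceil\log^2n\rceil$, and compute $\log\tilde\mu_p$ on each. Every stretch has the same value of $a$.

Under the conditions of Theorem 2 with $a<a_*$, the $m$ estimates are asymptotically normal with a common positive variance. By (i) they are asymptotically independent. Student's interval with $m-1$ degrees of freedom therefore has the nominal limiting coverage for $\log\mu_p$. In the limit, its length is distributed as $\sigma_\mu(\Omega)/\sigma_\mu(\infty)$ times that of the same interval built from the sample ES.

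Our proofs rely on $\log n$ being large, and we make no claim about the size of the gain in samples of a few hundred. We have also not verified conditions (i) and (ii) for ARCH models.

## APPENDIX: Technical Details

The letter $C$ denotes positive constants that do not depend on $n$, and $n$ is taken to be large. The norm and inner product of $L^2(\mathbb R)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $H^j$ is the usual Sobolev space. We write $\Pi$ for the projection onto the frequencies $|\omega|<\Omega$.

Let $X_t=\log(p_0/U_t)$. Its survival function is $S(x)=p_0e^{-x}$ for $x>x_0=\log p_0$, and $\log Y_t=\ell(X_t)$ when $X_t>-1$. Let $S_n$ be the empirical survival function of the $X_t$, and put $Z(x)=S_n(x)/S(x)-1$. By (i), for any finite index set $\mathcal I$,
$$Var\sum_{t\in\mathcal I}\psi(X_t)\le C|\mathcal I|\,Var\,\psi(X_0). \tag{A.1}$$
In particular $EZ^2(x)\le Ce^x/n$. Also $E|Z(x)|\le2$.

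Integrating (10) gives, for $x\ge0$,
$$k(x)/k(T)\le(1+|x-T|)^M,\qquad k(T)\ge C^{-1}(\log n)^{-M}. \tag{A.2}$$
It also shows that $k(x)/k(T)\to1$ when $|x-T|=o(T)$. By (1), $q_n(y)=e^{\ell(T+y)-y}/\mu_p$ is a probability density on $y>0$. It satisfies
$$q_n(y)\le e^{-(1-\bar\gamma)y},\qquad q_n(y)\to(1-\gamma)e^{-(1-\gamma)y}. \tag{A.3}$$
Finally, put
$$\xi_\nu(y)=e^{y/2}I(y\le0),\qquad \xi_\mu(y)=\xi_\nu(y)+e^{-(1/2-\gamma)y}I(y>0).$$
The integrands in (12) are $|\mathcal L\xi_\nu(i\omega)|^2\lambda(\omega)$ and $|\mathcal L\xi_\mu(i\omega)|^2\lambda(\omega)$.

**Lemma 1.** Let $\mathcal E=\{\frac12+le^{i\varphi}:l\ge0,\ |\varphi|\le\frac\pi2-\theta\}$. Then $\Lambda$ maps the strip $|\mathrm{Re}\,w|<\frac12$ conformally onto the complement $\mathcal O$ of $\mathcal E\cup(-\mathcal E)$. For $0\le r<\frac12$,
$$|\Lambda(r+iy)|\le Ce^{\pi\beta|y|},\qquad \mathrm{Re}\,\Lambda(r+iy)\ge\Lambda(r)+C^{-1}re^{\pi\beta|y|}I(|y|\ge2). \tag{A.4}$$
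Also $\Lambda(r)>r$ on $(0,\frac12)$, and $\mathrm{Re}\,w(s)\le w(\frac14)<\frac14$ when $\mathrm{Re}\,s=\frac14$. The function $d(\omega)=w'(i\omega)$ is even and strictly decreasing in $|\omega|$. All its derivatives are bounded, and $\{d>a\}=(-\Omega,\Omega)$.

*Proof.* We have $\cos\pi(r+iy)=\cos\pi r\cosh\pi y-i\sin\pi r\sinh\pi y$. Thus $\mathrm{Re}\,\Lambda'>0$ on the strip. The strip is convex, so $\Lambda$ is one to one.

The map is odd and continuous up to the boundary, and $\Lambda(\frac12)=\frac12$. On the half lines $\frac12\pm iy$, $y>0$, the argument of $\Lambda'$ is $\mp\theta$. These half lines are therefore mapped onto the boundary rays of $\mathcal E$. As $y\to\pm\infty$, $\Lambda(w)$ is asymptotic to a nonzero multiple of $e^{\mp i\pi\beta w}$, uniformly in $r$. This gives the first bound in (A.4). It also shows that the boundary of the image is the boundary of $\mathcal O$. The image contains zero, so it is $\mathcal O$.

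For $y\ge0$,
$$\partial_y\mathrm{Re}\,\Lambda(r+iy)=|\Lambda'(r+iy)|\sin\{\beta\arctan(\tan\pi r\tanh\pi y)\}.$$
This is nonnegative, and it is at least $C^{-1}re^{\pi\beta y}$ for $y\ge1$. The second bound in (A.4) follows. Strict concavity of $\Lambda$ on $[0,\frac12]$ gives $\Lambda(r)>r$, and the claim on $\mathrm{Re}\,s=\frac14$ then follows from (A.4).

If $i\omega=\Lambda(iy)$, then $d(\omega)=a_*(\cosh\pi y)^{-\beta}$. This gives the monotonicity and, by (13), the set $\{d>a\}$. The derivatives of $d$ are bounded because $\mathrm{Re}\,w$ is a bounded harmonic function on $|\mathrm{Re}\,s|<\frac12$. □

Parts (a) and (b) of the next lemma are converse to each other. They are the reason that the upper and lower bounds agree. In Lemma 2 and Lemma 3(a), $N$ may be any large number.

**Lemma 2.** (a) Let $k$ be any analytic function on $\Sigma_\theta$ with $|k|\le M$, and let $v(x)=k(x)e^{-x/2}I(x>0)$. Then
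$$\|\mathcal B^{-1}v\|_{L^2(1,\infty)}\le CN^Ce^{-N/2},\qquad \|\mathcal Bv\|_{H^3(1,\infty)}\le CN^C.$$

(b) Let $R>0$, and let $\phi$ be a Schwartz function that vanishes on $(-R-1,\infty)$. Then $e^{x/2}\mathcal B\phi(x)$ extends analytically from $x>-R$ to the sector $|\arg(z+R)|<\theta$. It is bounded there by $Ce^{N/2}\|\phi\|$.

(c) If $\phi\in L^2(\mathbb R)$ vanishes for large $x$, then $\|e^{x/4}\mathcal B\phi\|\le e^{Nw(1/4)}\|e^{x/4}\phi\|$.

*Proof.* (a) In $\mathcal Lv(s)=\int_0^\infty e^{-(s+1/2)x}k(x)dx$, rotate the ray of integration through an angle $\varphi$ with $|\varphi|<\theta$. This continues $\mathcal Lv$ analytically, with the bound $M/\mathrm{Re}\{(s+\frac12)e^{i\varphi}\}$ wherever the denominator is positive. Optimizing over $\varphi$ gives $|\mathcal Lv(s)|\le M/\mathrm{dist}(s,-\mathcal E)$ outside $-\mathcal E$. Koebe's quarter theorem and Lemma 1 then yield
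$$|\mathcal Lv(\Lambda(w))\Lambda'(w)|\le 4M/(\tfrac12-|\mathrm{Re}\,w|).$$

Substitute $s=\Lambda(w)$ in the Fourier inversion formula. For $x\ge1$ and $1/N\le r\le\frac12-1/N$, move the path from $\mathrm{Re}\,w=0$ to $\mathrm{Re}\,w=-r$. The horizontal segments vanish in the limit, by (A.4) and dominated convergence. Hence
$$\mathcal B^{\pm1}v(x)=\frac1{2\pi i}\int_{\mathrm{Re}\,w=-r}e^{x\Lambda(w)\mp Nw}\mathcal Lv(\Lambda(w))\Lambda'(w)\,dw.$$
Differentiating under the integral and using (A.4), we get for $j\le3$
$$|(\mathcal B^{\pm1}v)^{(j)}(x)|\le CN^{j+2}e^{\pm Nr-xr}.$$
Take $r=\frac12-1/N$ for $\mathcal B^{-1}$, and $r=1/N$ for $\mathcal B$.

(b) The transform $\mathcal L\phi$ is analytic in the left half plane. For $x>-R$, the function $e^{sx}\mathcal L\phi(s)$ is $O(|s|^{-2})$ there. Since $|e^{-Nw(s)}|\le e^{N/2}$ on $\mathcal O$, the inversion path can be moved to the boundary of $-\mathcal E$. This consists of the rays $s=-\frac12+le^{\pm i(\pi/2+\theta)}$, $l\ge0$, which are the two sides of a slit if $\theta=\pi/2$. Thus
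$$e^{x/2}\mathcal B\phi(x)=\frac1{2\pi i}\int e^{(s+1/2)(x+R)}\,e^{-(s+1/2)R}\mathcal L\phi(s)\,e^{-Nw(s)}ds.$$
On the rays, the Cauchy–Schwarz inequality gives $|\mathcal L\phi(s)|\le e^{(R+1)\mathrm{Re}\,s}\|\phi\|$. Hence $|e^{-(s+1/2)R}\mathcal L\phi(s)|\le e^{-l\sin\theta}\|\phi\|$. The first exponential has modulus at most one when $x$ is replaced by any $z$ with $|\arg(z+R)|<\theta$. This proves (b).

(c) The multiplier is bounded and analytic on $-\frac14\le\mathrm{Re}\,s\le0$. By Lemma 1, its modulus on the left edge is at most $e^{Nw(1/4)}$. Apply the Paley–Wiener theorem for a strip and Plancherel's identity on that edge. □

**Lemma 3.** (a) Suppose that $T/N\to a$ and $\epsilon_n\to0$. Let $\zeta_n:\mathbb R\to[0,1]$ equal one on $(-\infty,-\epsilon_nN)$ and zero on $(\epsilon_nN,\infty)$. Then, for each $f\in L^2(\mathbb R)$,
$$\|\mathcal B\zeta_n\mathcal B^{-1}f(\cdot-T)-(\Pi f)(\cdot-T)\|\to0.$$

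(b) The operator in (6) satisfies $\|(x-T)^j\mathcal Kf\|\le C_jN^{j/2}\|(1+|x-T|)^jf\|$ for every $j\ge1$.

*Proof.* (a) Put $\phi=\mathcal B^{-1}f(\cdot-T)$, so that $\mathcal L\phi(i\omega)=e^{Nw(i\omega)-i\omega T}\mathcal Lf(i\omega)$. For real $\eta$,
$$\int e^{i\eta x/N}|\phi(x)|^2dx=\frac1{2\pi}\int\mathcal L\phi(i\omega-i\eta/N)\overline{\mathcal L\phi(i\omega)}\,d\omega\to\frac1{2\pi}\int e^{i\eta\{a-d(\omega)\}}|\mathcal Lf(i\omega)|^2d\omega.$$
Here we used the continuity of translation in $L^2$ and dominated convergence. So the distribution of $x/N$ under $|\phi|^2dx$ converges weakly to that of $a-d(\omega)$ under $|\mathcal Lf(i\omega)|^2d\omega/2\pi$. The limit has no atoms, and therefore $\int\zeta_n|\phi|^2\to\|\Pi f\|^2$.

If $\Pi f=0$, this gives $\|\zeta_n\phi\|\to0$. If $\Pi f=f$, it gives $\|(1-\zeta_n)\phi\|\to0$. The general case follows by linearity.

(b) By density we may take $f$ to be a Schwartz function. There is a fixed Schwartz function $\kappa$ with $\zeta'(x)=\int e^{i\eta x}\kappa(b\eta)d\eta$. Hence $\zeta(x)=1+\int(i\eta)^{-1}(e^{i\eta x}-1)\kappa(b\eta)d\eta$, and
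$$\mathcal L(\mathcal Kf)(i\omega)=\mathcal Lf(i\omega)+\int\frac{B_\eta(\omega)\mathcal Lf(i\omega-i\eta)-\mathcal Lf(i\omega)}{i\eta}\kappa(b\eta)d\eta,$$
where $B_\eta(\omega)=\exp\{-iN\int_{\omega-\eta}^\omega d(u)du\}$. By Lemma 1, $|\partial_\omega^lB_\eta|\le C_lN|\eta|(1+N|\eta|)^{l-1}$ for $l\ge1$.

Multiplication by $x-T$ corresponds to $i\partial_\omega-T$. Leibniz's rule gives
$$(x-T)^j\mathcal Kf=\sum_{l=0}^j\binom jl\mathcal K_l\{(x-T)^{j-l}f\},$$
where $\mathcal K_0=\mathcal K$ is a contraction. For $l\ge1$, the operator $\mathcal K_l$ has norm at most
$$C_l\int N(1+N|\eta|)^{l-1}|\kappa(b\eta)|d\eta\le C_l(N/b)^l.$$
Since $N/b\le2\sqrt N$, part (b) follows. □

**Lemma 4.** Assume (i), (iii) and (iv). Then $|\lambda_j|\le\rho_j$, and $\lambda$ is continuous, bounded and nonnegative. Let $m_n$ be finite signed measures on $(x_0,\infty)$ such that
$$e_n(y)=e^{y/2}m_n([T+y,\infty))I(T+y>x_0)$$
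converges to $\xi$ in $L^2(\mathbb R)$. Then
$$\sqrt{np}\int Z\,dm_n\xrightarrow{d}N\Big(0,\ \frac1{2\pi}\int|\mathcal L\xi(i\omega)|^2\lambda(\omega)d\omega\Big).$$

*Proof.* For a square integrable function $\psi$ of $X_0$, define
$$(\iota\psi)(y)=S(T+y)^{1/2}\psi(T+y)I(T+y>x_0). \tag{A.5}$$
The map $\iota$ is an isometry into $L^2(\mathbb R)$.

First let $f$ be real, smooth and compactly supported, and put $\psi_f(x)=f(x-T)S(x)^{-1/2}$. Then $\iota\psi_f=f$, $E\psi_f(X_0)=O(\sqrt p)$ and $|\psi_f|\le Cp^{-1/2}$. Write $\psi_f(X)=\int\psi_f'(x)I(X>x)dx$ and $f_1=f'+f/2$. Condition (iii), dominated convergence and homogeneity give
$$Cov\{\psi_f(X_0),\psi_f(X_j)\}\to\iint f_1(x)f_1(y)R_j(e^{(y-x)/2},e^{(x-y)/2})dxdy=\frac1{2\pi}\int|\mathcal Lf(i\omega)|^2\lambda_j(\omega)d\omega. \tag{A.6}$$
The left side is bounded in modulus by $\rho_j\|f\|^2$. Since $f$ is arbitrary and $\lambda_j$ is even and continuous, $|\lambda_j|\le\rho_j$. So $\lambda$ is continuous and bounded.

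If $l=l_n\to\infty$, it follows that $l^{-1}Var\sum_{t\le l}\psi_f(X_t)$ tends to $(2\pi)^{-1}\int|\mathcal Lf|^2\lambda$. In particular $\lambda\ge0$.

Now use blocks of length $\lfloor n^{(1-a)/4}\rfloor$ separated by gaps of length $\lfloor\log^2n\rfloor$. By (A.1), the gaps and the final incomplete block are negligible. The joint characteristic function of the block sums differs from the product of their characteristic functions by at most $16n\alpha(\lfloor\log^2n\rfloor)\to0$. Each block sum is bounded by $n^{(1+a)/4+o(1)}=o(\sqrt n)$. Lindeberg's theorem shows that $n^{-1/2}\sum_t\{\psi_f(X_t)-E\psi_f(X_0)\}$ is asymptotically normal with the variance just found.

By (A.1) and approximation, the same conclusion holds for any centered $\psi_n$ such that $\iota\psi_n$ converges in $L^2(\mathbb R)$, with $f$ equal to the limit.

Finally, $\sqrt{np}\int Z\,dm_n=n^{-1/2}\sum_t\psi_n(X_t)$, where $\psi_n(y)=\sqrt p\int\{I(y>x)/S(x)-1\}m_n(dx)$. Using $1/S(x)=1+\int_{x_0}^xdz/S(z)$ and Fubini's theorem, we obtain
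$$(\iota\psi_n)(y)=-e_n(y)+\int_{-\infty}^ye^{-(y-z)/2}e_n(z)dz.$$
This map multiplies $\mathcal Le_n(i\omega)$ by $(\frac12-i\omega)/(\frac12+i\omega)$, which has modulus one. The lemma follows. □

**Lemma 5.** Under the conditions of Theorem 2, let
$$\Delta(\tau)=\log\tilde\nu_{p_0e^{-\tau}}-\ell(\tau),\qquad L(\tau)=-\int_0^\infty J_\tau'(x)k(x)Z(x)dx.$$
With suprema taken over $T\le\tau\le\log n$,
$$\sup e^{-\tau/2}|\Delta(\tau)-L(\tau)|=O_p(n^{-1/2}e^{-b/3}),\qquad \sup e^{-\tau/2}|L(\tau)|=O_p(N^Cn^{-1/2}).$$

*Proof.* Let $v_0(x)=e^{-x/2}I(x>0)$. Reflection interchanges $\mathcal B$ and $\mathcal B^{-1}$, so $\mathcal B^{-1}\chi_\tau(x)=e^{\tau/2}(\mathcal Bv_0)(\tau-x)$. The function $\phi=\zeta\mathcal B^{-1}\chi_\tau$ vanishes for $x>2b$, and $\tau-2b\ge1$. Lemma 2(a) gives $\|\phi\|_{H^3}\le CN^Ce^{\tau/2}$.

We have $\mathcal K\chi_\tau=\mathcal B\phi$, and $\mathcal B$ commutes with differentiation. Unitarity, Lemma 2(c) and Sobolev's inequality therefore give, for $j\le2$ and $x\ge x_0$,
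$$|J_\tau^{(j)}(x)|\le Ce^{\tau/2}\min\{N^Ce^{-x/2},\ n^{1/4-c_1}e^{-3x/4}\}, \tag{A.7}$$
where $c_1=\{\frac14-w(\frac14)\}/2>0$. Use the first bound for $x\le\log n$ and the second for larger $x$. The moment bounds on $Z$ then prove the claim about $L$.

Put $\tilde J(u)=J_\tau\{\log(p_0/u)\}$ and $\tilde J(0)=0$. With probability tending to one, $S_n(-1)\ge n_0/n$. On this event (8) can be written as
$$\Delta(\tau)=\int_{-1}^\infty\{\tilde J(S_n(x))-\tilde J(S(x))\}k(x)dx+\int_0^\infty\{J_\tau(x)-I(x\le\tau)\}k(x)dx. \tag{A.8}$$

Since $\mathcal K$ is self-adjoint, the second integral equals $-\langle\chi_\tau,v-\mathcal Kv\rangle$, where
$$v(x)=\{1-G(x)\}k(x)e^{-x/2}=\int_0^1K(z)\,k(x)e^{-x/2}I(x>z)\,dz.$$
Apply Lemma 2(a) to each $k(\cdot+z)$. This gives
$$\|v-\mathcal Kv\|\le\|\mathcal B^{-1}v\|_{L^2(2,\infty)}\le CN^Ce^{-N/2}.$$
As $\|\chi_\tau\|=e^{\tau/2}$, the second integral in (A.8) is at most $CN^Ce^{\tau/2}n^{-1/2}e^{-b/2}$ in modulus.

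For the first integral, (A.7) gives $|\tilde J^{(j)}(u)|\le Ce^{\tau/2}n^{1/4-c_1}u^{3/4-j}$ on $(0,1]$. Hence
$$|\tilde J(S_n)-\tilde J(S)+J_\tau'Z|\le Ce^{\tau/2}n^{1/4-c_1}S^{3/4}\min(Z^2,|Z|).$$
This follows from Taylor's theorem when $|Z|\le\frac12$, and by bounding the three terms separately otherwise. The integral of $S^{3/4}\min(Z^2,|Z|)$ does not involve $\tau$. Its expectation is at most
$$C\int e^{-3x/4}\min(e^x/n,1)dx\le Cn^{-3/4}.$$
So the first integral in (A.8) is $L(\tau)+e^{\tau/2}O_p(n^{-1/2-c_1})$, uniformly in $\tau$. □

**Lemma 6.** Each distribution named after condition (iv) is an interior point of $\mathcal F(\Sigma_{\pi/2})$ for suitable $p_0$, $M$ and $\bar\gamma$.

*Proof.* The Student, Burr and generalized Pareto laws in question have $1-F(y)=y^{-1/\gamma}A(y^{-l})$ for large $y$. Here $0<\gamma<\frac12$, $l>0$, and $A$ is analytic and positive at zero. By the inverse function theorem, $u^\gamma\nu_u$ is a nonvanishing analytic function of $u^{l\gamma}$ near zero. So $k(x)$ is an analytic function of $(p_0e^{-x})^{l\gamma}$ with value $\gamma$ at zero. The requirements follow for small $p_0$.

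For the other four laws, $\nu_u$ has the form $c_0+c_2z^l$ or $\exp(c_0+c_2z^{1/2})$, with $c_2,l>0$. Here $z$ solves $\Gamma(\alpha_0,z)=c_3u$, and $\Gamma$ is the incomplete gamma function. For large $|z|$ in $|\arg z|<0.9\pi$ we have $-\log\Gamma(\alpha_0,z)=z+O(\log|z|)$.

Put $\tau=\log(1/u)$. By Rouché's theorem, $z$ is an analytic function of $\tau$ for large $|\tau|$ in $|\arg\tau|<0.8\pi$, and $z=\tau+O(\log|\tau|)$. Hence $k$ is asymptotic to a positive multiple of $\tau^{-1}$ or $\tau^{-1/2}$ in $|\arg\tau|<0.7\pi$. Cauchy's estimate gives $k'/k=O(1/\tau)$ on the real axis. Since $\tau=x+\log(1/p_0)$, the requirements again follow for small $p_0$. □

### Proof of Theorem 1

Replacing $p$ by $\lceil np\rceil/n$ changes $\log\nu_p$ and $\log\mu_p$ by $O\{(np)^{-1}\}=o(r_n^{-1})$. So we may assume that $np$ is an integer.

Let $T'=T+y/\sqrt{np}$. The $(np)$-th largest $X_t$ exceeds $T'$ if and only if $Z(T')\ge e^{y/\sqrt{np}}-1$. Apply Lemma 4 to the point mass at $T'$, for which $e_n\to\xi_\nu$. Since $k(x)/k(T)\to1$ near $T$, the statement for $\hat\nu_p$ follows.

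The convex function $\Phi(u)=u+(np)^{-1}\sum_t(Y_t-u)_+$ takes its minimum $\hat\mu_p$ at $\hat\nu_p$. Its right derivative at $\nu_p$ is $-Z(T)$. Therefore
$$0\le\Phi(\nu_p)-\hat\mu_p\le|Z(T)|\,|\hat\nu_p-\nu_p|=o_p(\mu_p/r_n).$$
Moreover,
$$\Phi(\nu_p)/\mu_p-1=\int_0^\infty Z(T+y)k(T+y)q_n(y)dy.$$
Take $m_n(dx)=\{k(x)/k(T)\}q_n(x-T)I(x>T)dx$ in Lemma 4. By (A.2) and (A.3), $e_n\to\xi_\mu$ in $L^2$. □

### Proof of Theorem 2

Put $y_n=\log(np)-b$. By (9), $\tilde\mu_p/\mu_p=\int_0^{y_n}e^{\Delta(T+y)}q_n(y)dy$. Lemma 5 gives, uniformly on $[0,y_n]$,
$$|\Delta(T+y)|\le O_p(N^C)(np)^{-1/2}e^{y/2}\le O_p(N^Ce^{-b/2}).$$
By (A.3), $\int e^{y/2}q_n(y)dy\le C$ and $\int_{y_n}^\infty q_n\le(np)^{-1+\bar\gamma+o(1)}$. Expanding the exponential and using the lower bound on $k(T)$ in (A.2), we get
$$\tilde\mu_p/\mu_p-1=\int L(T+y)\,\varpi_n(dy)+o_p(r_n^{-1}), \tag{A.9}$$
where $\varpi_n(dy)=q_n(y)I(0<y<y_n)dy$. The same expansion holds for $\tilde\nu_p/\nu_p-1$, with $\varpi_n$ the point mass at zero. We treat both cases together and write $\xi$ for $\xi_\mu$ or $\xi_\nu$.

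Let $J=\int J_{T+y}\varpi_n(dy)$ and $\xi_n(y)=e^{y/2}\varpi_n([y,\infty))$. By (A.3), $\xi_n\to\xi$ in $L^2$ and $|\xi_n(y)|\le Ce^{-(1/2-\bar\gamma)|y|}$. By (7),
$$f_n(x):=e^{(x-T)/2}J(x)=\{1-G(x)\}\,[\mathcal K\xi_n(\cdot-T)](x)+O(e^{(x-T)/2})I(x\le1).$$
Lemma 3(a) shows that $f_n(T+\cdot)\to\Pi\xi$ in $L^2$. Lemma 3(b) with $j>3M$ shows that
$$\|(1+|x-T|)^Mf_n(x)I(|x-T|>N^{3/4})\|\le C_jN^{3(M-j)/4+j/2}+o(1)\to0. \tag{A.10}$$

The integral in (A.9), multiplied by $r_n$, equals $\sqrt{np}\int Z\,dm_n$ with $m_n(dx)=-J'(x)k(x)dx/k(T)$. This measure lives on $[0,\infty)$, so for the present calculation we may set $k(x)=k(0)$ for $x<0$. Integration by parts shows that, for $x>x_0$, the function in Lemma 4 is
$$e_n(x-T)=f_n(x)\frac{k(x)}{k(T)}+\int_x^\infty e^{-(z-x)/2}f_n(z)\frac{k'(z)}{k(T)}dz.$$
On $|x-T|\le N^{3/4}$ we have $k(x)/k(T)\to1$ and $k'(x)/k(T)\to0$ uniformly. Elsewhere both ratios are at most $C(1+|x-T|)^M$ in modulus. By (A.10) and Young's inequality, $e_n\to\Pi\xi$ in $L^2$. Lemma 4 now gives both limit laws.

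Since $\lambda$ is continuous and $\lambda(0)\ge1$, the limiting variances vanish exactly when $\Omega=0$. For the strict inequalities it suffices to show that $\lambda$ does not have compact support. Fourier inversion in (11), which is justified by $|\lambda_j|\le\rho_j$, gives for $u>0$
$$\frac{\sqrt u}{2\pi}\int\frac{u^{i\omega}\lambda(\omega)}{\frac14+\omega^2}d\omega=\min(u,1)+\sum_{j\ge1}\{R_j(u,1)+R_j(1,u)\}.$$
If $\lambda$ had compact support, the left side would be smooth. The right side is $\min(u,1)$ plus a concave function, so it has a corner at $u=1$. □

### Proof of Theorem 3

*Step 1: the transition operator in the tail.* Let $Q\psi(x)=E\{\psi(X_1)\mid X_0=x\}$, and let $Q^*$ be its adjoint. Both have norm at most $\rho$ on centered functions. By the Markov property, (i) holds with $\alpha(j)\le\rho^j$ and $\rho_j=\rho^j$.

With $\iota$ as in (A.5), the operator $\iota Q\iota^*$ has kernel $\sqrt{uv}\,c(u,v)$, where $u=pe^{-x}$ and $v=pe^{-y}$. By (v), this kernel converges as $p\to0$ to a function of $x-y$. It is at most $Ce^{-|x-y|/2}$ for small $p$ when one of $x,y$ stays in a compact set.

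Dominated convergence and the contraction property show that $\iota Q\iota^*$ converges strongly to a convolution operator. Call its Fourier multiplier $q(\omega)$. In the same way $\iota Q^*\iota^*$ converges strongly to the operator with multiplier $\bar q$. Products converge too, because $\iota^*\iota$ is the identity. Since $E\psi_f(X_0)\to0$, we have $|q|\le\rho$.

Let $f_x(z)=e^{-z/2}I(z>-\log x)$. Then $p^{-1}P(U_0\le px,U_j\le py)=\langle f_x,\iota Q^j\iota^*f_y\rangle$, which converges as $p\to0$. This proves (iii). Comparison with (A.6) gives $\lambda_j=\mathrm{Re}\,q^j$. Thus
$$\lambda=(1-|q|^2)/|1-q|^2, \tag{A.11}$$
which is bounded away from zero.

Any sequence of laws in $\mathcal P_n(\delta_n)$ with $\delta_n\to0$ satisfies (i)–(iv). The asserted risks of the sample and smoothed estimators therefore follow from Theorems 1 and 2 by a subsequence argument. It remains to prove the lower bound, and we may assume that $\Omega>0$.

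*Step 2: perturbing the marginal law.* From now on $\mathcal B$ is defined with $N=\log n-b$. Let $f\ne0$ be a real Schwartz function whose Fourier transform has compact support in $(-\Omega,\Omega)$. Choose $R$ so large that the sector $|\arg(z+R-2)|<\theta$ contains $\mathcal D$ and $x_0$. Put
$$\phi(x)=G(x+R+2)\,[\mathcal B^{-1}f(\cdot-T)](x),\qquad V=\mathcal B\phi.$$
Apply Lemma 3(a) to $f$ and $f'$, with $\zeta_n=I(x\le-R-2)$. It shows that the $H^1(-R-2,\infty)$ norm of $\mathcal B^{-1}f(\cdot-T)$ tends to zero. Hence $V(T+\cdot)\to f$ in $H^1(\mathbb R)$, and therefore uniformly. In particular $V(x_0)\to0$.

Define
$$\Psi(x)=(np_0)^{-1/2}e^{x/2}V(x)-n^{-1/2}V(x_0),\qquad g=\Psi-\Psi'.$$
By Lemma 2(b), $\Psi$ is analytic and $O(e^{-b/2})$ on $|\arg(z+R)|<\theta$. Cauchy's estimate gives $\sup_{x\ge x_0}|g(x)|=O(e^{-b/2})$. Also $\Psi(x_0)=0$, so that $Eg(X_0)=0$, and
$$\sqrt n\,\iota g\to f/2-f'\quad\text{in }L^2(\mathbb R). \tag{A.12}$$

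Fix a real $h$. Give $X$ the density $1+hg$ with respect to its original law, and keep the increasing map from $X$ to $Y$ unchanged. The new survival function of $X$ is $S(1+h\Psi)$. The new log quantile function is $\ell_h=\ell\circ y_h$, where $y_h(z)$ solves
$$y=z+\log\{1+h\Psi(y)\}.$$
By the contraction principle and Cauchy's estimates, $y_h$ is analytic on $|\arg(z+R-2)|<\theta$. Uniformly there, $y_h(z)-z\to0$ and $y_h'(z)\to1$. Likewise $(2+x)y_h''(x)\to0$ uniformly in $x>-1$.

The new tail index is $k_h=(k\circ y_h)y_h'$. Since $F$ is an interior point, the new marginal law belongs to $\mathcal F(\mathcal D)$ for large $n$. Also $k_h(T)/k(T)\to1$.

*Step 3: the change in the parameters.* The equation for $y_h$ gives $y_h(x)-x=h\Psi(x)\{1+o(1)\}$ uniformly in $x\ge0$. Thus
$$e^{\ell_h(x)-\ell(x)}-1=hk(x)\Psi(x)\{1+o(1)\},$$
again uniformly. Moreover $\sqrt{np}\,\Psi(T+y)=e^{y/2}V(T+y)-\sqrt p\,V(x_0)$. Put $f_1=f'+f/2$. By (A.2), (A.3) and integration by parts, the new parameters satisfy
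$$r_n\Big(\frac{\mu_{p,h}}{\mu_p}-1\Big)\to h\int_0^\infty(1-\gamma)e^{-(1/2-\gamma)y}f(y)dy=h\langle\xi_\mu,f_1\rangle,\qquad
r_n\Big(\frac{\nu_{p,h}}{\nu_p}-1\Big)\to hf(0)=h\langle\xi_\nu,f_1\rangle. \tag{A.13}$$

*Step 4: a chain with exactly this marginal law.* Let $l=\lceil\log^2n\rceil$ and define
$$v=\sum_{j=0}^{l-1}(Q^*Q)^j(g-Q^*g),\qquad \varepsilon=(Q^*Q)^l(g-Q^*g),\qquad D(x,y)=v(y)-Qv(x).$$
Both $Q$ and $Q^*$ contract the supremum norm. So $\sup|D|=O(le^{-b/2})\to0$ and $\sup|\varepsilon|\to0$. Also $E\varepsilon(X_0)=0$ and $E|\varepsilon(X_0)|\le C\rho^{2l}=O(n^{-3})$.

Consider the law with density $1+hg(x)+hD(x,y)$ with respect to that of $(X_0,X_1)$. Its first marginal density is $1+hg$. Its second is
$$1+h(Q^*g+v-Q^*Qv)=1+hg-h\varepsilon.$$
We correct the second coordinate as follows. If its value is $y$, then with probability $(h\varepsilon)_-(y)/\{1+hg(y)-h\varepsilon(y)\}$ replace it by an independent draw from the density proportional to $(h\varepsilon)_+$. Both marginal densities are now $1+hg$. Let $P_{n,h}$ be the law of the stationary Markov chain with this joint distribution.

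The new joint law is the sum of two positive measures. The first has a density that tends uniformly to one with respect to the old joint law. The second has marginal densities that tend uniformly to zero. By the Cauchy–Schwarz inequality, the maximal correlation is at most $\rho+o(1)<\bar\rho$.

A replacement occurs with probability $O(n^{-3})$ at each step. So, on $n$ observations, $P_{n,h}$ is within $O(n^{-2})$ in total variation of the law whose likelihood ratio to the original chain is
$$\{1+hg(X_1)\}\prod_{t=2}^n\Big\{1+\frac{hD_t}{1+hg(X_{t-1})}\Big\},\qquad D_t=D(X_{t-1},X_t). \tag{A.14}$$
At a fixed lag, joint probabilities therefore change by a factor $1+o(1)$ and an additive term $O(n^{-2})$. The new uniform variables are $U_t\{1+h\Psi(X_t)\}$, and the functions in (iii) are Lipschitz in $x$ and $y$ with constant one. It follows that $P_{n,h}\in\mathcal P_n(\delta)$ for every fixed $h$ and $\delta$ and all large $n$.

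*Step 5: the information bound.* Under the original chain the $D_t$ are martingale differences, and $ED_t^2=Ev^2(X_0)-E(Qv)^2(X_0)$. The terms of $v$ decay geometrically in $L^2$. By Step 1 and (A.12), $\sqrt n\,\iota v$ therefore converges to the function with transform
$$\frac{1-\bar q(\omega)}{1-|q(\omega)|^2}(\tfrac12-i\omega)\mathcal Lf(i\omega).$$
Together with (A.11), this gives
$$nED_t^2\to I_f=\frac1{2\pi}\int\frac{|\mathcal Lf_1(i\omega)|^2}{\lambda(\omega)}d\omega.$$

Geometric decay of correlations gives $Var\sum_tD_t^2\le C\sup|D|^2\,nED_t^2\to0$. Thus $\sum_tD_t^2\to I_f$ in probability. Since $\sup|D|\to0$, the martingale central limit theorem (McLeish, 1974) gives $\sum_tD_t\xrightarrow{d}N(0,I_f)$. Dividing each $D_t$ by $1+hg(X_{t-1})$ changes the sum by a martingale of variance $o(1)$. The logarithm of (A.14) is therefore
$$h\sum_tD_t-\tfrac12h^2I_f+o_p(1).$$

We now apply the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). It concerns a locally asymptotically normal family with information $I_f$ in which the normalized parameter tends to $h\kappa_0$. For any estimators and any bowl shaped loss, take the lower limit of the maximal risk over a finite set of values of $h$. The supremum of this quantity over all finite sets is at least the expected loss of a $N(0,\kappa_0^2/I_f)$ variable.

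Our loss is bounded, so the total variation error in Step 4 is harmless. Using (A.13) and letting $A\to\infty$, we obtain
$$\mathcal R(\check\mu_p)\ge\langle\xi_\mu,f_1\rangle^2/I_f.$$
The available functions $f_1$ are dense among the real functions in the range of $\Pi$. Let $\mathcal Lf_1(i\omega)$ approach $\lambda(\omega)\mathcal L\xi_\mu(i\omega)I(|\omega|<\Omega)$ in $L^2$. The right side then tends to $\sigma_\mu^2(\Omega)$. The same argument with $\xi_\nu$ proves the bound for the VaR. □

### Proof of Corollary 2

If $a=0$, then $\Omega=\infty$ and Theorem 3 applies directly. In case (b) with $a>0$, Theorem 3 applies for every $\theta>0$. As $\theta\to0$ we have $a_*\to1$, so $(a_*/a)^{1/\beta}\to\infty$. By (13), $\Omega\ge y_a\to\infty$. The lower bounds thus tend to $\sigma_\mu^2(\infty)$ and $\sigma_\nu^2(\infty)$, which the sample estimators attain. □

## REFERENCES

Bartl, D. and Eckstein, S. (2024), Optimal nonparametric estimation of the expected shortfall risk, arXiv:2405.00357.

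Batenkov, D., Demanet, L. and Mhaskar, H. N. (2019), Stable soft extrapolation of entire functions, *Inverse Problems*, **35**, 015011.

Chen, S. X. (2004), Nonparametric estimation of expected shortfall, preprint, Department of Statistics, Iowa State University.

Chen, S. X. (2008), Nonparametric estimation of expected shortfall, *Journal of Financial Econometrics*, **6**, 87-107.

Chen, S. X. and Tang, C. Y. (2005), Nonparametric inference of value-at-risk for dependent financial returns, *Journal of Financial Econometrics*, **3**, 227-255.

Csörgő, S., Deheuvels, P. and Mason, D. (1985), Kernel estimates of the tail index of a distribution, *Annals of Statistics*, **13**, 1050-1077.

Davison, A. C., Padoan, S. A. and Stupfler, G. (2023), Tail risk inference via expectiles in heavy-tailed time series, *Journal of Business and Economic Statistics*, **41**, 876-889.

de Haan, L. and Ferreira, A. (2006), *Extreme Value Theory: An Introduction*, New York: Springer.

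de Valk, C. (2016), Approximation of high quantiles from intermediate quantiles, *Extremes*, **19**, 661-686.

Drees, H. (2003), Extreme quantile estimation for dependent data, with applications to finance, *Bernoulli*, **9**, 617-657.

El Methni, J., Gardes, L. and Girard, S. (2014), Non-parametric estimation of extreme risk measures from conditional heavy-tailed distributions, *Scandinavian Journal of Statistics*, **41**, 988-1012.

Falk, M. (1984), Relative deficiency of kernel type estimators of quantiles, *Annals of Statistics*, **12**, 261-268.

Golubev, G. K. and Levit, B. Y. (1996), Asymptotically efficient estimation for analytic distributions, *Mathematical Methods of Statistics*, **5**, 357-368.

Greenwood, P. E. and Wefelmeyer, W. (1995), Efficiency of empirical estimators for Markov chains, *Annals of Statistics*, **23**, 132-143.

Ibragimov, R. and Müller, U. K. (2010), t-statistic based correlation and heterogeneity robust inference, *Journal of Business and Economic Statistics*, **28**, 453-468.

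Kozek, A. S. and Jersky, B. (2013), Variance reduction by smoothing revisited, *Probability and Mathematical Statistics*, **33**, 79-92.

McLeish, D. L. (1974), Dependent central limit theorems and invariance principles, *Annals of Probability*, **2**, 620-628.

Penev, S. (1991), Efficient estimation of the stationary distribution for exponentially ergodic Markov chains, *Journal of Statistical Planning and Inference*, **27**, 105-123.

Scaillet, O. (2004), Nonparametric estimation and sensitivity analysis of expected shortfall, *Mathematical Finance*, **14**, 115-129.

van der Vaart, A. W. and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Weissman, I. (1978), Estimation of parameters and large quantiles based on the k largest observations, *Journal of the American Statistical Association*, **73**, 812-815.

Table 1. Asymptotic variance of the smoothed estimator divided by that of the sample estimator, from Corollary 1 with $\theta=\pi/2$.

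| $a$ | 0.25 | 0.40 | 0.50 | 0.60 | $2/\pi\le a<1$ |
|---|---|---|---|---|---|
| VaR | 0.74 | 0.57 | 0.42 | 0.22 | 0 |
| ES, $\gamma=0$ | 0.97 | 0.88 | 0.73 | 0.42 | 0 |
| ES, $\gamma=1/4$ | 0.99 | 0.94 | 0.86 | 0.57 | 0 |
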